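# Necessary conditions and sensitivity relations for infinite horizon problems with corners and measurable time dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal maximum principle and both sensitivity relations are proved for state constrained infinite horizon problems with data measurable in time and locally Lipschitz in the state. At subsmooth boundary points, which include all boundary points of convex sets, only Soner's inward pointing condition is required. At large times the value function is assumed to be Lipschitz only from above and along inward directions. The initial state may lie on the boundary, in which case the costate may have an integrable singularity at the initial time. Dini continuity in time removes this singularity, and no non-Dini modulus does. For general Lipschitz boundaries, Soner's condition does not ensure normality under any modulus weaker than the Lipschitz one.

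*2020 Mathematics Subject Classification.* 49K15, 49L20, 49J52.

*Key words and phrases.* Infinite horizon, state constraints, inward pointing condition, normality, sensitivity relations.

## 1. Introduction

This paper is concerned with the problem $\mathscr B_\infty$
$$\text{minimize }\int_{t_0}^\infty L(t,x(t),u(t))\,dt \tag{1}$$
subject to
$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad x(t_0)=x_0,\qquad x(t)\in A\ \ \forall t\ge t_0 . \tag{2}$$
Here $A\subset\mathbb R^n$ is closed and nonempty, and $U:[0,\infty)\rightrightarrows\mathbb R^m$ is measurable with closed nonempty values. Pairs $(x,u)$ satisfying (2) are called feasible, and $V(t_0,x_0)$ denotes the infimum of (1) over them.

In growth models the state is a vector of stocks, $A$ is an orthant, and the costate is a vector of shadow prices. With several stocks the constraint has corners. Moreover, productivity and utility may vary irregularly in time.

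Basco, Cannarsa and Frankowska [3, Theorem 4.2] obtained a normal maximum principle for $\mathscr B_\infty$, together with partial and full sensitivity relations. They assume that $x_0\in\operatorname{int}A$, that $V(i,\cdot)$ is locally Lipschitz for large $i$, and that the condition IPC′ introduced in [13] holds. Under IPC′, every velocity that does not point strictly inward must be improved by another velocity in all normal directions at once. This is restrictive at corners. If $A=\mathbb R^2_+$ and the velocity set is $\{v\ge0: v_1+v_2\le1\}$, then $(1,0)$ cannot be improved at the origin. Soner's condition [16], which asks for just one inward velocity, does hold in this example.

Soner's condition can replace IPC′ when the data are absolutely continuous from the left in time [3, Remark 4(a)], [6, 7]. Linear distance estimates [8] and nondegeneracy [14] are also known for data of bounded variation. For measurable or merely continuous data, however, the linear estimates on which [3, 7] rest fail at corners [5, 6]. Other infinite horizon results concern the Lipschitz continuity of $V$ [2, 4], unconstrained problems [10], or maximum principles without sensitivity relations [17].

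We weaken all three assumptions of [3, Theorem 4.2]. Our condition (IP) is implied by IPC′ for every closed set. At subsmooth boundary points it is also implied by Soner's condition, with no regularity in time. Under (IP) the value function need not be Lipschitz, so we ask only that it be *inward Lipschitz* at arbitrarily large times. This one-sided property propagates backward in time, and it holds for large discount rates when $A$ is compact and the hypotheses are uniform in time. Under these assumptions and the growth and Lipschitz hypotheses of [3], we prove the following.

- From every $x_0\in A$, an optimal pair has a normal costate $q$ on $(t_0,\infty)$. It satisfies the Euler–Lagrange inclusion, the maximality condition and both sensitivity relations, and $q(t)=O((t-t_0)^{-\gamma})$ as $t\downarrow t_0$ for some $\gamma<1$.
- The costate can be chosen bounded near $t_0$, and satisfying the transversality condition, if $x_0\in\operatorname{int}A$, if IPC′ holds, or if the data are Dini continuous in time near $(t_0,x_0)$.

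Two families of examples delimit these statements. For every non-Dini modulus there is a problem on a convex cone in which all normal costates are unbounded. For every non-Lipschitz modulus there is a problem on a Lipschitz epigraph, satisfying Soner's condition and starting in the interior, that has no normal costate. As in [7], the sensitivity relations use gradients taken from the interior of $A$. Remark 2 records one difference from the definition printed in [3].

The proofs rest on two ideas. The first is that the mean velocity with which a feasible trajectory *arrives* at a subsmooth boundary cannot point much inward. Mixing that trajectory with an inward velocity, with a weight that decays like a small power of time, gives both a gradient bound $C\operatorname{dist}(\cdot,\partial A)^{-\gamma}$ for $V$ and a bound on the multipliers. Convex combinations were used for distance estimates on convex sets in [9], and inward variations were used for normality in [11]. The second idea is that $\gamma<1$ is enough to run the auxiliary control argument of Clarke and Vinter [12, 18], developed for state constraints in [7], without a Lipschitz value function. The reduction to finite horizons follows [3].

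Section 2 fixes notation. Section 3 contains the estimates on $V$ and on the multipliers, and Section 4 the main theorem. Section 5 treats discounted problems and the examples. Two elementary lemmas are proved in the Appendix.

## 2. Preliminaries on nonsmooth analysis

We write $\mathbb B$ for the closed unit ball, $B(x,\rho)=x+\rho\mathbb B$, and $d(y)=\min\{1,\operatorname{dist}(y,\partial A)\}$. The symbols $N_A$, $\partial$ and $\partial^+$ denote the limiting normal cone, subdifferential and superdifferential. For $\varphi:A\to\mathbb R$ we have $\partial^+\varphi=-\partial(-\varphi)$, where $-\varphi$ is extended by $+\infty$ outside $A$.

For $a\in\partial A$, $y\in\mathbb R^n$ and $\rho\ge0$, set
$$\sigma(a;v)=\max\{\langle \mathbf n,v\rangle:\mathbf n\in N_A(a),\ |\mathbf n|=1\},\qquad \sigma_\rho(y;v)=\sup\{\sigma(a;v):a\in\partial A\cap B(y,\rho)\},$$
with $\sup\emptyset=-\infty$. When finite, these functions are sublinear and $1$-Lipschitz in $v$. The set
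$$C_\rho(y)=\{v:\sigma_\rho(y;v)\le-\rho|v|\}$$
is a closed convex cone, and $C_\rho(y)\subset C_{\rho/2}(y')$ whenever $|y-y'|\le\rho/2$.

**Lemma 2.1.** *Let $y\in A$ and $\rho>2|v|$. If $\sigma_\rho(y;v)\le0$, then $y+v\in A$. If $\sigma_\rho(y;v)<0$, then $y+v\in\operatorname{int}A$.*

**Definition 2.2.** A function $\varphi:A\to\mathbb R$ is *inward Lipschitz* if for all $R,\rho>0$ there are $\Lambda\ge0$ and $h_0\in(0,\rho/2)$ such that
$$\varphi(y+v)\le\varphi(y)+\Lambda|v|\qquad\text{for all } y\in A\cap R\mathbb B,\ v\in C_\rho(y)\cap h_0\mathbb B .$$

This is a variant of Rockafellar's directionally Lipschitzian functions [15]. Locally Lipschitz functions are inward Lipschitz, and so is $-\sqrt y$ on $[0,\infty)$.

For $x\in\partial A$, let $\kappa(x)\in[0,1]$ be the infimum of the numbers $\kappa\ge0$ such that
$$\langle\mathbf n,y-a\rangle\le\kappa|y-a|$$
for all $a,y\in A$ near $x$ and all unit vectors $\mathbf n\in N_A(a)$. The set $A$ is *subsmooth* at $x$ if $\kappa(x)=0$; see [1]. This holds for convex sets, for prox-regular sets, and for sets defined by finitely many $C^1$ inequalities whose active gradients are positively linearly independent.

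If $V$ is locally Lipschitz on $[0,\infty)\times\operatorname{int}A$, we put
$$D_\varepsilon(t,x)=\overline{\rm co}\bigcup\{\partial V(s,y): s>0,\ |s-t|<\varepsilon,\ y\in\operatorname{int}A,\ |y-x|<\varepsilon\},$$
$$D^x_\varepsilon(t,x)=\overline{\rm co}\bigcup\{\partial_xV(t,y): y\in\operatorname{int}A,\ |y-x|<\varepsilon\},$$
and define $\partial^0V=\bigcap_{\varepsilon>0}D_\varepsilon$ and $\partial^0_xV=\bigcap_{\varepsilon>0}D^x_\varepsilon$. At interior points these are Clarke's generalized gradients.

We shall use the following case of [19, Theorem 10.3.1], in which the constraint function is the distance to $\Omega$.

**Theorem 2.3** ([19]). *Let $\Gamma:[s,T]\times\mathbb R^N\rightrightarrows\mathbb R^N$ have nonempty compact values, be measurable in time, and be Lipschitz on bounded sets of states with an integrable constant. Let $\Omega$ and $E$ be closed and $\phi$ be Lipschitz. Suppose that $\bar X$ minimizes $\phi(X(s),X(T))$ among the uniformly close arcs with $X'\in\Gamma(t,X)$, $X(t)\in\Omega$ and $(X(s),X(T))\in E$.*

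*Then there are $q^0\ge0$, an absolutely continuous $P$, and a finite measure $\mu\ge0$ carried by $\{t:\bar X(t)\in\partial\Omega\}$, not all zero, and a Borel function $\nu(t)\in\operatorname{co}(N_\Omega(\bar X(t))\cap S^{N-1})$ $\mu$-a.e., such that $Q(t)=P(t)+\int_{[s,t]}\nu\,d\mu$ satisfies*
$$P'\in\operatorname{co}\{\xi:(\xi,Q)\in N_{\operatorname{Gr}\Gamma(t,\cdot)}(\bar X,\bar X')\},\qquad \langle Q,\bar X'\rangle=\max_{g\in\Gamma(t,\bar X)}\langle Q,g\rangle\quad\text{a.e.},$$
$$(P(s),-Q(T))\in q^0\partial\phi(\bar X(s),\bar X(T))+N_E(\bar X(s),\bar X(T)).$$

Recall also that if a multifunction is $k$-Lipschitz, every limiting normal $(\xi,Q)$ to its graph satisfies $|\xi|\le k|Q|$.

## 3. The value function

Set $F(t,x)=f(t,x,U(t))$ and $G(t,x)=\{(f,L)(t,x,u):u\in U(t)\}$. The first hypothesis is that of [3] without its inward pointing condition.

**Hypothesis (h).**

- $(f,L)(\cdot,x,\cdot)$ is Lebesgue–Borel measurable, and $G(t,x)$ is closed for a.e. $t$ and all $x$.
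- For all $T,R>0$ there are $M\ge1$ and $k\in L^1(0,T)$ such that, for a.e. $t\le T$ and all $u\in U(t)$, the map $(f,L)(t,\cdot,u)$ is bounded by $M$ and $k(t)$-Lipschitz on $(R+2)\mathbb B$.
- $|f(t,x,u)|\le b(t)(1+|x|)$ with $b$ locally essentially bounded.
- The integral (1) exists as a limit for every feasible pair, and $V>-\infty$.

**Hypothesis (IP).** For each $(t_*,x_*)\in[0,\infty)\times\partial A$ there is $\delta_*\in(0,1]$ such that one of the following alternatives holds for a.e. $t\geq0$ with $|t-t_*|\le\delta_*$ and all $y\in A\cap B(x_*,\delta_*)$. The alternative is the same for all such $(t,y)$.

- **(S)** There is $w\in\operatorname{co}F(t,y)$ with $\sigma(x_*;w)+\kappa(x_*)\max_{v\in F(t,y)}|v|\le-\delta_*$.
- **(R)** For each $v\in F(t,y)$ with $\sigma(x_*;v)>-\delta_*$, there is $w\in\operatorname{co}F(t,y)$ with $\sigma(x_*;w-v)\le-\delta_*$.

**Hypothesis (V).** $V(T,\cdot)$ is finite and inward Lipschitz for some arbitrarily large values of $T$.

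We say that **(D)** holds at $(t_*,x_*)$ if there is a nondecreasing $\omega\ge0$ with $\int_0^1\omega(r)r^{-1}dr<\infty$ such that
$$G(t,y)\subset G(t',y)+\omega(|t-t'|)\mathbb B$$
for all $y\in A$ near $x_*$ and all $t,t'$ near $t_*$ outside a null set.

**Remark 1.** (a) Where $A$ is subsmooth, (S) is Soner's condition.

(b) IPC′ requires that for each $v\in\operatorname{Limsup}F(t,y)$ with $\sigma(x_*;v)\ge0$ there be $w\in\operatorname{Liminf}\operatorname{co}F(t,y)$ with $\sigma(x_*;w-v)<0$. The limits are taken as $(t,y)\to(t_*,x_*)$, omitting a null set of times. This implies (R). Otherwise there would be $v_j\in F(t_j,y_j)$ violating (R) with $\delta_*=1/j$. A limit point $v$ has $\sigma(x_*;v)\ge0$, and approximating the corresponding $w$ from $\operatorname{co}F(t_j,y_j)$ gives a contradiction.

(c) Both alternatives give $w\in\operatorname{co}F(t,y)$ with $\sigma(x_*;w)\le-\delta_*$. Indeed, if (R) held and no such $w$ existed, a minimizer $\sum\alpha_iv_i$ of $\sigma(x_*;\cdot)$ on $\operatorname{co}F(t,y)$ could be improved by replacing each $v_i$ with its $w_i$. Since $N_A$ has closed graph, each $x\in A$ therefore admits $\zeta\in\mathbb R^n$ and $\rho>0$ with
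$$\sigma_\rho(x;\zeta)\le-2. \tag{3}$$
By Lemma 2.1, $y+h\zeta+h\mathbb B\subset A$ for $y\in A$ near $x$ and small $h>0$.

The dynamic programming principle
$$V(s,y)=\inf\Big\{\int_s^tL\,dr+V(t,x(t))\Big\} \tag{4}$$
holds under (h), where the infimum is over pairs feasible on $[s,t]$ with $x(s)=y$. Optimal pairs attain it. This is [3, Lemma 4.1], whose proof uses no inward pointing condition.

**Theorem 3.1.** *Assume* (h), (IP) *and* (V). *Then $V$ is finite and has the following properties.*

(a) *$V(t,\cdot)$ is inward Lipschitz for every $t\geq0$, with constants locally uniform in $t$.*

(b) *For each compact subset of $[0,\infty)\times A$ there are $C>0$ and $\gamma\in(0,1)$ such that $V$ is Lipschitz with constant $Cd(y)^{-\gamma}$ near each of its points $(t,y)$ with $y\in\operatorname{int}A$. Moreover, $V$ is locally Hölder continuous on $[0,\infty)\times A$.*

(c) *$V$ is Lipschitz on a relative neighborhood of $(t_*,x_*)\in[0,\infty)\times\partial A$ if* (R) *holds there, or if* (S) *and* (D) *hold there.*

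The next three lemmas assume only (h) and (IP). In them $T$ and $R$ are fixed, $M$ and $k$ are as in (h), and $[s,t]\subset[0,T]$. To a pair $(x,u)$ on $[s,t]$ we attach the arc $X(r)=(x(r),\int_s^rL)$. For arcs in $\mathbb R^{n+1}$, the corresponding lower case letter denotes the first $n$ components.

The first lemma is a form of the Filippov–Ważewski theorem.

**Lemma 3.2.** *Let $t-s\le1/M$ and $\int_s^tk\le1/2$. Let $Y=(y,y^0)$ be absolutely continuous, with $|y|\le R+1$, $y^0(s)=0$ and $\operatorname{dist}(Y'(r),\operatorname{co}G(r,y(r)))\le e(r)$ a.e., where $e\in L^1$. For every $\varepsilon>0$ there is a trajectory-control pair starting from $y(s)$, not necessarily feasible, with*
$$|X(r)-Y(r)|\le\varepsilon(r-s)+2\int_s^re\qquad\forall r\in[s,t].$$

**Lemma 3.3.** *There are $\delta\in(0,1]$ and $\tau\in(0,1/M]$ such that the following holds whenever $t-s\le\tau$ and $y\in A\cap R\mathbb B$.*

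(a) *Some feasible pair on $[s,t]$ starting from $y$ satisfies $x(r)\in\operatorname{int}A$ for all $r>s$.*

(b) *For every feasible pair on $[s,t]$ starting from $y$ there is a measurable $\hat g(r)\in\operatorname{co}G(r,x(r))$ such that $Z(r)=\int_s^r(\hat g-X')$ satisfies*
$$\sigma_{\delta(r-s)}(x(r);z(r))\le-\delta(r-s)\qquad\forall r\in(s,t]. \tag{5}$$

*Proof.* Both assertions persist when $\delta$ and $\tau$ decrease. By compactness it suffices to treat $(s,y)$ near a given point $(t_*,x_*)$. The case $x_*\in\operatorname{int}A$ is trivial, so let $x_*\in\partial A$.

Put $\sigma_*=\sigma(x_*;\cdot)$, $\kappa=\kappa(x_*)$, $\varepsilon=\delta_*/(8M)$ and $\delta=\delta_*^2/(8M)$. Choose $\rho_*\le\delta_*$ so that
$$\hat\sigma(v):=\sigma_{\rho_*}(x_*;v)\le\sigma_*(v)+\varepsilon|v|\qquad\forall v,$$
and so that the inequality defining $\kappa$ holds on $B(x_*,\rho_*)$ with constant $\kappa+\varepsilon$. Take $|y-x_*|\le\rho_*/8$, $M\tau\le\rho_*/16$ and $|s-t_*|+\tau\le\delta_*$.

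(a) By Remark 1(c), select a measurable $g(r)\in\operatorname{co}G(r,y)$ whose first $n$ components $w(r)$ satisfy $\sigma_*(w(r))\le-\delta_*$. Apply Lemma 3.2 to the arc $(y,0)+\int_s^rg$, with $e(r)=Mk(r)(r-s)$. For small $\tau$ we get a trajectory with $|x(r)-y-\int_s^rw|\le\delta_*(r-s)/4$. Thus $\hat\sigma(x(r)-y)<0$ for $r>s$, and Lemma 2.1 applies.

(b) Under (S), select $\hat g(r)$ whose first $n$ components $w(r)$ are as in (S) at $(r,x(r))$. Let $a\in\partial A$ with $|a-x(r)|\le\delta(r-s)$, and let $\mathbf n\in N_A(a)$ be a unit vector. Writing $z(r)=\int_s^rw+(y-a)+(a-x(r))$, we obtain
$$\langle\mathbf n,z(r)\rangle\le\int_s^r\sigma_*(w)+\kappa|x(r)-y|+(2\varepsilon M+3\delta)(r-s). \tag{6}$$
Since $|x(r)-y|\le\int_s^r|x'|$, the right side is at most $-\tfrac38\delta_*(r-s)$. This gives (5).

Under (R), let $E=\{r:\sigma_*(x'(r))>-\delta_*\}$, and let $|E_r|$ be the measure of $E\cap[s,r]$. Take $\hat g=X'$ outside $E$. On $E$, choose $\hat g$ so that $\sigma_*(z')\le-\delta_*$. Then $\hat\sigma(z(r))\le-\delta_*|E_r|/2$.

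If some $a\in\partial A$ satisfies $|a-x(r)|\le\delta(r-s)$, Lemma 2.1 forces
$$0\le\hat\sigma(a-y)\le-\delta_*(r-s-|E_r|)+M|E_r|+(\varepsilon M+\delta)(r-s).$$
Hence $|E_r|\ge\delta_*(r-s)/(4M)$. We have proved that
$$\hat\sigma(z(r))\le-\delta(r-s)\qquad\text{whenever }\operatorname{dist}(x(r),\partial A)\le\delta(r-s), \tag{7}$$
which implies (5). □

Decrease $\tau$ so that $\int_Ik\le\delta/(128M)$ on all intervals $I\subset[0,T]$ of length at most $\tau$. Set
$$\theta=\frac{\delta}{16M},\qquad\gamma=1-\theta,\qquad\alpha_0=\frac\delta{48M}.$$
For $\rho\in[0,1]$ and $Z$ as in Lemma 3.3(b), define
$$K(r)=(r-s+\rho)^{-\theta},\qquad\Phi(r)=(r-s)K(r),\qquad Z_\rho(r)=\int_s^rKZ'.$$
The function $\Phi$ is increasing and at most $1$. Since $K(r')/K(r)\le((r-s)/(r'-s))^\theta$ for $r'\le r$, we have $\int_s^rK\le\Phi(r)/(1-\theta)$. As $|Z'|\le2M$, it follows that
$$|Z_\rho(r)-K(r)Z(r)|\le2M\int_s^r(K(r')-K(r))\,dr'\le\delta\Phi(r)/4 .$$
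Together with (5), this gives
$$|Z_\rho(r)|\le4M\Phi(r),\qquad\sigma_{\delta(r-s)}(x(r);z_\rho(r))\le-\delta\Phi(r)/2. \tag{8}$$

Call $(\alpha,\rho)\in(0,1]\times(0,\tau]$ *admissible* if $\int_Ik\le\alpha/4$ on all intervals of length at most $\rho$. In particular, $(1,\rho)$ is always admissible.

**Lemma 3.4.** *For each admissible $(\alpha,\rho)$ there is $h_0>0$ with the following property. Let $\rho\le t-s\le\tau$, and let $(x,u)$ be feasible on $[s,t]$ with $|x|\le R$. Let $0<h\le h_0$, and let $v\in\mathbb B$ satisfy either $v=0$ or $\sigma_\rho(x(s);v)\le-\alpha$. Then there are a feasible pair $(\tilde x,\tilde u)$ starting from $x(s)+hv$ and a number $H\in[h,C_0\rho^{-\gamma}h]$, where $C_0=384M^2/\delta$, such that*
$$|\tilde X(t)-X(t)|\le H,\qquad\sigma_{\delta(t-s)}(x(t);\tilde x(t)-x(t))\le-\alpha_0H. \tag{9}$$

*Proof.* Put $b=64M\rho^{-\gamma}/\delta$ and $Y=X+h(v,0)+hbZ_\rho$. All smallness requirements on $h$ below are independent of the pair, of $s,t$ and of $v$.

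For small $h$,
$$Y'=(1-hbK)X'+hbK\hat g\in\operatorname{co}G(r,x(r)).$$
So Lemma 3.2 applies with $e=hk(|v|+4Mb\Phi)$. Taking $\varepsilon=hb\delta/32$ and using $K\ge1/2$, we get a pair with
$$|\tilde X(r)-Y(r)|\le2h|v|\int_s^rk+hb\delta\Phi(r)/8 .$$
By (8), we can therefore write $\Delta:=\tilde X-X=h(P+bW)$, where
$$|P(r)-(v,0)|\le2|v|\int_s^rk,\qquad|W|\le5M\Phi,\qquad\sigma_{\delta(r-s)}(x(r);w(r))\le-\delta\Phi(r)/4 .$$
In particular $|P|\le2$ and $|\Delta|\le ch$, with $c=2+5Mb$. We check feasibility by Lemma 2.1.

If $v=0$, then $P=0$ and $|\Delta(r)|<\delta(r-s)/2$ for $r>s$ and small $h$. So $\tilde x(r)\in A$.

For any $v$, if $r-s\ge\rho/(2M)$, then $\Phi(r)\ge\rho^\gamma/(4M)$, that is, $b\Phi(r)\ge16/\delta$. Hence
$$|\Delta(r)|\le6Mhb\Phi(r),\qquad\sigma_{\delta(r-s)}(x(r);\tilde x(r)-x(r))\le-hb\delta\Phi(r)/8.$$
This gives $\tilde x(r)\in A$ once $3ch\le\delta\rho/(2M)$. At $r=t$ it also gives (9), with $H=6Mhb\Phi(t)$.

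Finally, let $v\ne0$ and $r-s\le\rho/(2M)$. For small $h$ we have $B(x(r),3ch)\subset B(x(s),\rho)$, so $\sigma_{3ch}(x(r);p(r))\le-\alpha/2$. If $\delta(r-s)\ge3ch$, then $\sigma_{3ch}(x(r);w(r))\le0$. Otherwise $b|W(r)|\le15Mb\rho^{-\theta}ch/\delta$, which is at most $\alpha/2$ for small $h$. In both cases $\sigma_{3ch}(x(r);\tilde x(r)-x(r))\le0$, and $\tilde x(r)\in A$. □

*Proof of Theorem 3.1.* By Lemma 3.3(a) and the growth bound, feasible pairs exist on every bounded interval from every initial datum. So $V$ is finite by (V) and (4). We proceed in three steps.

**Step 1.** Let $(s,y)$ range over a compact set. Choose $T$ as in (V) with $T\ge s+1$ on this set. Choose $R$ bounding, up to time $T$, all trajectories issued from a neighborhood of the set. Fix $\rho_1\le\min\{\alpha_0,\delta\tau/2\}$ such that $(\alpha_0,\rho_1)$ is admissible.

Let $(\alpha,\rho)$ be admissible with $\rho\le\tau/2$, and let $|v|=1$ and $\sigma_\rho(y;v)\le-\alpha$. Divide $[s,T]$ into equal intervals of length between $\tau/2$ and $\tau$. Given a feasible pair from $(s,y)$, apply Lemma 3.4 on the first interval with $(\alpha,\rho)$. On each later interval apply it with $(\alpha_0,\rho_1)$, taking as the new $h$ the previous $H$ and as the new $v$ the current displacement divided by $H$. This is allowed by (9).

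For $h$ below a threshold depending on $(\alpha,\rho)$ but not on the pair, we obtain a feasible pair from $y+hv$. Its running cost and endpoint differ from the given ones by at most $C\rho^{-\gamma}h$, and $\tilde x(T)-x(T)\in C_{\rho_1}(x(T))$. By (V) and (4),
$$V(s,y+hv)\le V(s,y)+C\rho^{-\gamma}h, \tag{10}$$
with $C$ independent of $(\alpha,\rho)$. Since every $\alpha$ is admissible with all small $\rho$, this proves (a).

For $y\in\operatorname{int}A$, take $\alpha=1$ and $\rho=\tau d(y)/4$. Then (10) holds for all unit vectors $v$ at all points near $y$. So $V(s,\cdot)$ is Lipschitz near $y$ with constant $\Lambda=C'd(y)^{-\gamma}$. By (4), $|V(s,y)-V(s',y)|\le M(1+\Lambda)|s-s'|$ for $s'$ close to $s$. This is the first assertion of (b).

**Step 2.** Suppose that near $(t_*,x_*)\in[0,\infty)\times\partial A$ the local Lipschitz constant of $V$ at interior points is at most $Cd(y)^{-\beta}$, with $0\le\beta<1$. We claim that $V$ is Hölder continuous with exponent $1-\beta$ near $(t_*,x_*)$.

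Take $\zeta$ as in (3). Since $d(y+h\zeta)\ge h$, the limit $\tilde V(s,y)=\lim_{h\downarrow0}V(s,y+h\zeta)$ exists, and
$$|\tilde V(s,y)-V(s,y+h\zeta)|\le Ch^{1-\beta}.$$
For $h=2(|s-s'|+|y-y'|)$, we have $d\ge h/2$ on the segment from $y+h\zeta$ to $y'+h\zeta$. Hence $|\tilde V(s,y)-\tilde V(s',y')|\le Ch^{1-\beta}$.

Clearly $\tilde V=V$ at interior points, and $\tilde V\le V$ by (a). Along the trajectory of Lemma 3.3(a), we have $V(s,y)\le\tilde V(r,x(r))+M(r-s)$. Letting $r\downarrow s$ gives $V\le\tilde V$. This proves the claim, and (b).

**Step 3.** To prove (c), it suffices by Step 2 and (4) to bound the local Lipschitz constant of $V(s,\cdot)$ at interior points $y$, uniformly for $(s,y)$ near $(t_*,x_*)$. Since $V$ is continuous, a null set of times $s$ may be discarded.

Use the local notation in the proof of Lemma 3.3, with a small $\tau$ independent of $(s,y)$. Put $t=s+\tau$ and $r_1=d(y)/(2M)$, and take $y$ so close to $x_*$ that $r_1\le\tau$. Given a feasible pair from $(s,y)$, we construct an arc $W$ with $W(s)=0$ and $|W|\le2M$ such that
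$$\sigma_{\delta(r-s)}(x(r);w(r))\le-\delta\quad\text{for } r\ge s+r_1, \tag{11}$$
$$\operatorname{dist}(X'+hW',\operatorname{co}G(r,x(r)))\le h\,e_0(r)\quad\text{for }0<h\le r_1. \tag{12}$$
Here $\int_s^te_0\to0$ as $\tau\to0$, uniformly in $(s,y)$ and in the pair.

Under (R), let $r_2$ be the first $r\in[s+r_1,t]$ with $\operatorname{dist}(x(r),\partial A)\le\delta(r-s)$. Set $W(r)=Z(\min\{r,r_2\})/(r_2-s)$, or $W=0$ if there is no such time. Then (7) gives (11), and (12) holds with $e_0=0$.

Under (S) and (D), take a *constant* $\hat g\in\operatorname{co}G(s,y)$ whose first $n$ components are as in (S) at $(s,y)$. Set
$$Z(r)=\int_s^r(\hat g-X'),\qquad W(r)=\frac{Z(r)}{\max\{r-s,r_1\}}.$$
We have
$$|x(r)-y|\le(r-s)\Big(\max_{v\in F(s,y)}|v|+\omega(\tau)+M\int_s^tk\Big).$$
So (6) gives (5) for small $\tau$, and hence (11). Moreover,
$$W'=\frac{\tilde g-X'}{\max\{r-s,r_1\}},\qquad\tilde g(r)=\begin{cases}\hat g,&r-s<r_1,\\[2pt] \dfrac{X(r)-X(s)}{r-s},&r-s>r_1.\end{cases}$$
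For a.e. $r'\le r$, comparing first in time and then in space gives
$$G(r',x(r'))\subset G(r,x(r))+\big(\omega(r-s)+Mk(r)(r-s)\big)\mathbb B,$$
and the same holds for $r'=s$. Thus $\tilde g(r)$ lies within that distance of $\operatorname{co}G(r,x(r))$. This proves (12) with $e_0(r)=\omega(r-s)/(r-s)+Mk(r)$.

Now let $|v|=1$, $b=3/\delta$ and $c=2+2Mb$. Apply Lemma 3.2 to $Y=X+h(v,0)+hbW$. Once $\tau$ has been fixed small enough, we obtain $|\tilde X-Y|\le h$ for small $h$. Hence $|\tilde X-X|\le ch$, and
$$\sigma_{\delta(r-s)}(x(r);\tilde x(r)-x(r))\le-h\qquad\text{for } r\ge s+r_1.$$
For $r\le s+r_1$ we have $d(x(r))\ge d(y)/2$. Therefore $\tilde x$ is feasible for $h$ below a threshold that is locally uniform in $y\in\operatorname{int}A$. Also $\tilde x(t)-x(t)\in C_{\rho}(x(t))$ with $\rho=\min\{\delta\tau,1/c\}$. By (a) and (4), $V(s,y+hv)\le V(s,y)+Ch$, with $C$ independent of $(s,y)$. □

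Even where $V$ is not Lipschitz, it is calm along an optimal trajectory after the initial time.

**Lemma 3.5.** *Assume* (h), (IP) *and* (V). *If $(\bar x,\bar u)$ is optimal at $(t_0,x_0)$ and $t>t_0$, there is $C$ such that $V(t,y)\ge V(t,\bar x(t))-C|y-\bar x(t)|$ for all $y\in A$ near $\bar x(t)$.*

*Proof.* Choose $s\in[t_0,t)$ with $\rho:=t-s\le\tau$. Apply Lemma 3.4 to $(\bar x,\bar u)$ with $v=0$ and $h=2|y-\bar x(t)|/\alpha_0$, and put $\tilde y=\tilde x(t)$. By optimality and (4), $V(t,\bar x(t))\le V(t,\tilde y)+H$.

For $y$ near $\bar x(t)$, (9) gives $|\tilde y-y|\le2H$ and $\sigma_{\delta\rho/2}(y;\tilde y-y)\le-\alpha_0H/2$. Theorem 3.1(a) then yields $V(t,\tilde y)\le V(t,y)+2\Lambda H$. Since $H\le C_0\rho^{-\gamma}h$, the conclusion follows. □

The same variation $Z_\rho$, now with $\rho=0$, bounds the multipliers. Put $\rho_0=\min\{\delta\tau,\delta/(20M)\}$.

**Lemma 3.6.** *Assume* (h) *and* (IP). *Let $(\bar x,\bar u)$ be feasible on $[s,t]\subset[0,T]$, with $|\bar x|\le R$ and $t-s\ge\tau$. Let $q^0\ge0$, and let $q$ be right continuous and of bounded variation, with $dq=p'\,dr+\nu\,d\mu$ on $(s,t]$. Assume that $\mu\ge0$, that $\nu\in\operatorname{co}(N_A(\bar x)\cap S^{n-1})$ $\mu$-a.e., and that a.e.*
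$$|p'|\le2k(|q|+q^0),\qquad\langle(q,-q^0),g-\bar X'\rangle\le0\quad\forall g\in G(r,\bar x(r)).$$
*Assume also that*
$$\langle-q(t),v\rangle\le q^0\Lambda|v|\qquad\forall v\in C_{\rho_0}(\bar x(t)). \tag{13}$$
*Then*
$$\sup_{s<r\le t}(r-s)^\gamma|q(r)|+\int_{(s,t]}(r-s)^\gamma d\mu(r)\le Cq^0(1+\Lambda),$$
*where $C$ depends only on $M$, $\delta$, $\tau$ and an upper bound for $t-s$.*

*Proof.* Consider a subinterval $[s',t']$ of length at most $\tau$. On it, form $Z_0$ and $\Phi(r)=(r-s')^\gamma$, and put
$$J=\int_{(s',t']}\Phi\,d\mu,\qquad S=\sup_{(s',t']}\Phi\,(|q|+q^0).$$
We have $\int\Phi|p'|\le\delta S/(64M)$. Integrating $dq$ backward from $t'$ and using the monotonicity of $\Phi$, we get
$$S\le2\Phi(t')(|q(t')|+q^0)+2J. \tag{14}$$

The maximality assumption and (8) give $\int\langle q,z_0'\rangle\le4Mq^0\Phi(t')$. Integration by parts and (8) then yield
$$\langle q(t'),z_0(t')\rangle\le4Mq^0\Phi(t')+\delta S/16-\delta J/2 .$$
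Inserting (14),
$$\langle q(t'),z_0(t')\rangle+\tfrac38\delta J\le\Phi(t')\big(5Mq^0+\tfrac18\delta|q(t')|\big). \tag{15}$$
Consequently,
$$S+J\le C(q^0+|q(t')|). \tag{16}$$

Take first $[s',t']=[t-\tau,t]$. If $q(t)\neq0$, then by (8) the vector
$$v=z_0(t)-\tfrac14\delta\Phi(t)\,q(t)/|q(t)|$$
belongs to $C_{\rho_0}(\bar x(t))$, and $|v|\le5M\Phi(t)$. Combining (13) with (15) gives $\delta|q(t)|/8\le5Mq^0(1+\Lambda)$.

On an interval of length $\tau$, (16) bounds $q$ and $\mu$ on the right half in terms of $q^0+|q(t')|$. Move backward in steps of length $\tau/2$, and apply (16) a last time with $s'=s$. □

## 4. The infinite horizon optimal control problem

The Hamiltonian of $\mathscr B_\infty$ is
$$\mathcal H(t,x,q)=\max_{u\in U(t)}\{\langle q,f(t,x,u)\rangle-L(t,x,u)\}.$$

**Theorem 4.1.** *Assume* (h), (IP) *and* (V), *and let $(\bar x,\bar u)$ be optimal at $(t_0,x_0)\in[0,\infty)\times A$. Then there exist, on $(t_0,\infty)$, a locally absolutely continuous $p$, a locally finite measure $\mu\ge0$, a Borel function $\nu$ and a function $q$ with*
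$$q(t)-q(s)=p(t)-p(s)+\int_{(s,t]}\nu\,d\mu\qquad(t_0<s<t),$$
*such that:*

(i) *$\mu$ is carried by $\{t:\bar x(t)\in\partial A\}$, and $\nu(t)\in\operatorname{co}(N_A(\bar x(t))\cap S^{n-1})$ $\mu$-a.e.;*

(ii) *$p'(t)\in\operatorname{co}\{\xi:(\xi,q(t),-1)\in N_{\operatorname{Gr}G(t,\cdot)}(\bar x(t),\bar x'(t),L(t,\bar x(t),\bar u(t)))\}$ a.e.;*

(iii) *$-q(t)\in\partial^0_xV(t,\bar x(t))$ a.e.;*

(iv) *$\langle q(t),\bar x'(t)\rangle-L(t,\bar x(t),\bar u(t))=\mathcal H(t,\bar x(t),q(t))$ a.e.;*

(v) *$(\mathcal H(t,\bar x(t),q(t)),-q(t))\in\partial^0V(t,\bar x(t))$ a.e.;*

(vi) *$(t-t_0)^\gamma q(t)$ is bounded on $(t_0,t_0+1]$ for some $\gamma\in(0,1)$.*

*Suppose in addition that $V(t_0,\cdot)$ is Lipschitz on $A$ near $x_0$. This is the case if $x_0\in\operatorname{int}A$, if* (R) *holds at $(t_0,x_0)$, or if* (S) *and* (D) *hold there. Then the multipliers can be chosen with $p\in W^{1,1}_{\rm loc}([t_0,\infty);\mathbb R^n)$, with $\mu$ locally finite on $[t_0,\infty)$, and with*
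$$q(t)=p(t)+\int_{[t_0,t]}\nu\,d\mu\quad(t>t_0),\qquad-p(t_0)\in\partial_x^+V(t_0,x_0). \tag{17}$$

**Remark 2.** (a) The hypotheses of [3, Theorem 4.2] imply (h), (V), and (R) at every boundary point. In that case $V$ is locally Lipschitz by Theorem 3.1, and (17) holds for boundary initial states as well.

(b) When $V$ is locally Lipschitz, $\partial^0V$ is the convex hull of the upper limit of $\partial V$ from the interior, and likewise for $\partial_x^0V$. In [3] the convex hull and the upper limit are printed in the opposite order. The two definitions agree at interior points. At boundary points we prove (iii) and (v) for the convex sets, and make no claim for the possibly smaller sets printed in [3].

(c) At corners where (IP) fails, the variant [3, Remark 4(a)] for data absolutely continuous in time is not contained in Theorem 4.1. Example 2 shows that no non-Lipschitz modulus can take the place of absolute continuity there.

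We first embed $\mathscr B_\infty$ in a problem with auxiliary controls. Fix $\varepsilon\in(0,1/2)$. Let $\beta(t;\cdot)$ and $\beta^x(t;\cdot)$ be the support functions of $D_\varepsilon(t,\bar x(t))$ and $D^x_\varepsilon(t,\bar x(t))$. These sets are nonempty by (3), and the support functions may take the value $+\infty$.

By the mean value theorem for Lipschitz functions, $\beta$ and $\beta^x$ are the suprema of the difference quotients of $V$ and of $V(t,\cdot)$ along segments contained in the open sets that define $D_\varepsilon$ and $D_\varepsilon^x$. Since $V$ and $\bar x$ are continuous, both functions are jointly lower semicontinuous. Hence
$$\Pi_\varepsilon(t)=\{(a,e_1,e_2,c)\in\varepsilon\mathbb B\subset\mathbb R^{2n+2}:\ \beta(t;a,-e_1)+\beta^x(t;-e_2)\le c\}$$
has closed graph and contains $0$. The multifunction
$$G_\varepsilon(t,x)=\{(1+a)g+(e_1+e_2,c):g\in G(t,x),\ (a,e_1,e_2,c)\in\Pi_\varepsilon(t)\}$$
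contains $G$, has compact values, is measurable in $t$, and is $2k(t)$-Lipschitz in $x$ on bounded sets.

**Lemma 4.2.** *Let $(x,x^0)'\in G_\varepsilon(t,x)$ a.e. on $[s,T]\subset[t_0,\infty)$, with $x(t)\in A$ and $|x(t)-\bar x(t)|<\varepsilon$ for all $t$. Then*
$$V(T,x(T))-V(s,x(s))+x^0(T)-x^0(s)\ge0. \tag{18}$$

*Proof.* Select measurable controls $u,a,e_1,e_2,c$ that generate the arc. By (3) and a partition of unity, there are a smooth function $\zeta$ and $\rho>0$ with $\sigma_\rho(x(t);\zeta(t))\le-2$ on $[s,T]$. For small $h>0$, the arc $x_h=x+h\zeta$ lies in $A$, satisfies $d(x_h)\ge h$, and stays at distance less than $\varepsilon$ from $\bar x$. By Theorem 3.1(b), $V$ is Lipschitz with constant $Ch^{-\gamma}$ near each point of its graph.

Put $(f_h,L_h)(t)=(f,L)(t,x_h(t),u(t))$. Fix a Lebesgue point $t\in(s,T)$ of this function at which $x_h$, $x^0$ and $V(\cdot,x_h(\cdot))$ are differentiable and the differential inclusion holds. Write $y=x_h(t)$ and $v=(1+a)f_h(t)+e_1+e_2$, with the auxiliary controls frozen at time $t$.

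For small $\eta>0$, the trajectory starting from $(t,y+\eta e_2)$ with control $u$ stays in $\operatorname{int}A$, within $O(\eta)$ of $x_h$, up to time $t+(1+a)\eta$. It ends at $y+\eta(v-e_1)+o(\eta)$, at cost $(1+a)\eta L_h(t)+o(\eta)$. Using in turn the definition of $\beta^x$, then (4), then the definition of $\beta$, we obtain
$$\begin{aligned}V(t,y)&\le V(t,y+\eta e_2)+\eta\beta^x(t;-e_2)\\&\le V\big(t+(1+a)\eta,\,y+\eta(v-e_1)\big)+\eta\big[(1+a)L_h(t)+\beta^x(t;-e_2)\big]+o(\eta)\\&\le V(t+\eta,y+\eta v)+\eta\big[(1+a)L_h(t)+c\big]+o(\eta).\end{aligned}$$

The vector $(v,(1+a)L_h(t)+c)$ differs from $(x_h,x^0)'(t)$ by at most $Ch(1+k(t))$. Therefore
$$\frac d{dt}\big[V(t,x_h(t))+x^0(t)\big]\ge-Ch^{1-\gamma}(1+k(t))\quad\text{a.e.}$$
Integrate and let $h\downarrow0$. Since $\gamma<1$ and $V$ is continuous up to the boundary, (18) follows. □

*Proof of Theorem 4.1.* We call the *Lipschitz case* the situation in which $V(t_0,\cdot)$ is Lipschitz on $A$ near $x_0$. The sufficient conditions listed for it follow from Theorem 3.1.

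Take $\varepsilon_j\downarrow0$ and $T_j\uparrow\infty$ with $T_j\ge t_0+2$. In the Lipschitz case let $s_j=t_0$. Otherwise take $s_j\downarrow t_0$ with $t_0<s_j\le t_0+1$.

**Step 1. Normal multipliers on $[s_j,T_j]$.** We first choose a Lipschitz function $\psi_j$ such that $\psi_j\ge-V(s_j,\cdot)$ on $A$ near $\bar x(s_j)$, with equality at $\bar x(s_j)$. If $s_j>t_0$, Lemma 3.5 allows us to take
$$\psi_j(y)=-V(s_j,\bar x(s_j))+C_j|y-\bar x(s_j)|.$$

In the Lipschitz case take $\psi_j=\psi$, where
$$\psi(y)=\min\{-V(t_0,y')+\Lambda'|y-y'|:y'\in A\cap B(x_0,\rho)\},$$
$\rho$ is small and $\Lambda'$ exceeds the local Lipschitz constant. The minimizers $y'$ tend to $x_0$ as $y\to x_0$. A Fréchet subgradient of $\psi$ at $y$ is also one of $-V(t_0,\cdot)$, relative to $A$, at $y'$. Hence
$$\partial\psi(x_0)\subset-\partial_x^+V(t_0,x_0). \tag{19}$$

Let $\rho_0$ be the constant of Lemma 3.6 for the interval $[0,T_j]$ and a ball containing $\bar x([t_0,T_j])$. Let $\Lambda_j$ be the corresponding inward Lipschitz constant of $V(T_j,\cdot)$. Consider the problem of minimizing
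$$\psi_j(x(s_j))+x^0(T_j)+\Lambda_j|x(T_j)-\bar x(T_j)|$$
subject to
$$(x,x^0)'\in G_{\varepsilon_j}(t,x),\qquad x(t)\in A,\qquad x^0(s_j)=0,\qquad x(T_j)-\bar x(T_j)\in C_{\rho_0}(\bar x(T_j)).$$
By (4), the arc $\bar X$ gives equality in (18). Lemma 4.2 thus shows that it is a local minimizer.

Apply Theorem 2.3 with $\Omega=A\times\mathbb R$. The last component of the costate is constant and equal to $-q_j^0$. The remaining components give $p_j,q_j,\nu_j,\mu_j$, which satisfy the assumptions of Lemma 3.6 with $\Lambda=\Lambda_j$. In addition, $p_j(s_j)\in q_j^0\partial\psi_j(\bar x(s_j))$.

Suppose that $q_j^0=0$. Then $p_j(s_j)=0$, and Lemma 3.6 shows that $q_j$ and $\mu_j$ vanish on $(s_j,T_j]$. Letting $t\downarrow s_j$ gives $\nu_j(s_j)\mu_j(\{s_j\})=0$. By (3), $0\notin\operatorname{co}(N_A\cap S^{n-1})$, so $\mu_j=0$. Then $p_j=0$ too, which is a contradiction. We may therefore normalize $q^0_j=1$.

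**Step 2. Approximate relations.** Since $G\subset G_{\varepsilon_j}$, the function $q_j$ satisfies (iv). Maximality with respect to the auxiliary controls gives, for a.e. $t$,
$$a\,\mathcal H(t,\bar x(t),q_j(t))+\langle q_j(t),e_1+e_2\rangle\le c\qquad\forall(a,e_1,e_2,c)\in\Pi_{\varepsilon_j}(t).$$
Take first $e_2=0$, and then $(a,e_1)=0$. By homogeneity and separation,
$$(\mathcal H(t,\bar x(t),q_j(t)),-q_j(t))\in D_{\varepsilon_j}(t,\bar x(t)),\qquad-q_j(t)\in D^x_{\varepsilon_j}(t,\bar x(t)). \tag{20}$$

For fixed auxiliary controls, the affine map $(x,g)\mapsto(x,(1+a)g+(e_1+e_2,c))$ sends $\operatorname{Gr}G(t,\cdot)$ into $\operatorname{Gr}G_{\varepsilon_j}(t,\cdot)$, and these images cover the latter graph. So a Fréchet normal $(\xi,Q)$ to the latter graph gives a Fréchet normal $(\xi,(1+a)Q)$ to the former. By compactness this passes to limiting normals. Hence $p_j'(t)\in\operatorname{co}\mathcal R_j(t)$ a.e., where $\mathcal R_j(t)$ is the set of $\xi$ such that
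$$(\xi,(1+a)(q_j(t),-1))\in N_{\operatorname{Gr}G(t,\cdot)}(\bar x(t),g) \tag{21}$$
for some $|a|\le\varepsilon_j$ and some $g\in G(t,\bar x(t))$ with $|g-\bar X'(t)|\le C\varepsilon_j$. The constant $C$ is locally uniform in $t$.

**Step 3. Bounds independent of $j$.** Fix $t\ge t_0+2$ at which (20) holds for all $j$ with $T_j>t$; almost every $t$ will do. Now let $\rho_0$ refer to the interval $[0,t]$.

For $y$ near $\bar x(t)$ we have $C_{\rho_0}(\bar x(t))\subset C_{\rho_0/2}(y)$. By Theorem 3.1(a), there is $\Lambda$ such that, for small $\varepsilon$,
$$\langle\xi,v\rangle\le\Lambda|v|\qquad\forall\xi\in D^x_\varepsilon(t,\bar x(t)),\ \forall v\in C_{\rho_0}(\bar x(t)). \tag{22}$$
By (20), condition (13) therefore holds for all large $j$ with the same $\Lambda$. Lemma 3.6 gives
$$\sup_{s_j<r\le t}(r-s_j)^\gamma|q_j(r)|+\int_{(s_j,t]}(r-s_j)^\gamma d\mu_j\le C. \tag{23}$$
Thus $q_j$ and $\mu_j$ are bounded on compact subsets of $(t_0,\infty)$, and $|p_j'|\le Ck$ there.

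In the Lipschitz case these bounds extend to $t_0$. Indeed, $p_j(t_0)\in\partial\psi(x_0)$ is bounded. Take $\zeta$ as in (3) at $x_0$, and $t_1>t_0$ close to $t_0$. Put $I_j=\int_{t_0}^{t_1}|p_j'|$ and $m_j=\mu_j([t_0,t_1])$. Pairing $q_j(t_1)$ with $\zeta$, and using the bound on $p_j'$, we get
$$2m_j\le|\zeta|\big(|q_j(t_1)|+|p_j(t_0)|+I_j\big),\qquad I_j\le2\big(1+|p_j(t_0)|+I_j+m_j\big)\int_{t_0}^{t_1}k .$$
For $t_1$ close enough to $t_0$, these inequalities bound $I_j$ and $m_j$.

**Step 4. Passage to the limit.** By the theorems of Helly and Dunford–Pettis and a diagonal argument, a subsequence has the following properties on $(t_0,\infty)$:

- $q_j\to q$ pointwise;
- $p_j'\rightharpoonup p'$ weakly in $L^1_{\rm loc}$;
- $\mu_j\to\mu$ and $\nu_j\mu_j\to\nu\mu$ vaguely, for some Borel function $\nu$.

Let $p$ be a primitive of $p'$, and replace $q$ by its right continuous version. Then $dq=p'dt+\nu\,d\mu$.

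All these measures are carried by the closed set $\{t:\bar x(t)\in\partial A\}$. On this set, $\sigma(\bar x(\cdot);v)$ is bounded and upper semicontinuous. So the inequality $\langle\nu_j,v\rangle\mu_j\le\sigma(\bar x;v)\mu_j$ passes to the limit. A countable dense set of vectors $v$ gives (i).

Condition (iv) passes to the limit, and (23) gives (vi). The sets $D_\varepsilon$ and $D^x_\varepsilon$ are closed and decrease as $\varepsilon\downarrow0$. So (20) gives (iii) and (v).

For a.e. $t$, the sets $\mathcal R_j(t)$ are uniformly bounded. By (21), their upper limit lies in the compact set whose convex hull appears in (ii). The distance from $p_j'(t)$ to that convex hull therefore tends to zero, and Mazur's theorem gives (ii).

In the Lipschitz case the extraction is made on $[t_0,\infty)$, with $p_j(t_0)\to p(t_0)$. The identity in (17) holds at almost every $t>t_0$, and hence at every $t>t_0$ by right continuity. The inclusion in (17) follows from (19). □

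## 5. Inward Lipschitz continuity of a class of value functions

The next result verifies (V) for discounted problems. The iteration in its proof is in the spirit of [3, Theorem 5.1], where the dynamics are autonomous.

**Theorem 5.1.** *Let $A\subset R\mathbb B$ be compact and $L(t,x,u)=e^{-\lambda t}l(t,x,u)$. Suppose that $(f,l)$ satisfies the first three items of* (h), *with $M$ and $k$ constants independent of time on $(R+2)\mathbb B$. Suppose also that for each $x_*\in\partial A$, one of* (S), (R) *holds for a.e. $t\ge0$ with a single $\delta_*$.*

*Then there is $\lambda_0>0$ such that, for $\lambda>\lambda_0$, the functions $e^{\lambda t}V(t,\cdot)$ are inward Lipschitz uniformly in $t\ge0$. Theorem 4.1 thus applies, and its multipliers satisfy*
$$|q(t)|+\mu([t,\infty))\le Ce^{-\lambda t}\qquad\forall t\ge t_0+1 .$$

*Proof.* On $[s,s+\tau]$, apply Lemmas 3.3, 3.4 and 3.6 to the Lagrangian $e^{\lambda s}L$. Their constants are independent of $s$ and $\lambda$. With $\rho_1$ as in the proof of Theorem 3.1, put $\Theta=C_0\rho_1^{-\gamma}$ and $\lambda_0=\tau^{-1}\log\Theta$. Let $h_0$ be the threshold of Lemma 3.4 for $(\alpha_0,\rho_1)$.

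Take a feasible pair from $(s,y)$, a unit vector $v\in C_\rho(y)$ and a small $h>0$. Iterate Lemma 3.4 on consecutive intervals of length $\tau$, as in Step 1 of that proof. This gives $H_1\le C_\rho h$ and $H_{j+1}\le\Theta H_j$ as long as $H_j\le h_0$.

If $H_N>h_0$ for a first index $N$, continue from time $s+N\tau$ with any feasible pair. In that case $e^{-\lambda N\tau}\le\Theta^{1-N}\le H_1/h_0$. In either case the two total costs differ by at most
$$e^{-\lambda s}H_1\Big(\sum_{j\ge0}(\Theta e^{-\lambda\tau})^j+\frac{2M}{\lambda h_0}\Big).$$
This proves the first assertion.

Consequently, (22) holds with $\Lambda e^{-\lambda t}$ in place of $\Lambda$. By (iii), for a.e. $t>t_0+1$ we may apply Lemma 3.6 on $[t-\tau,t]$ to $L$, $q$ and $\mu$, all multiplied by $e^{\lambda(t-\tau)}$. This bounds $q$ and $\mu$ on $(t-\tau/2,t]$ by $Ce^{-\lambda t}$. Summing over such intervals completes the proof. □

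In the examples, a *modulus* is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega>0$ elsewhere. A trapezoid of height $\omega(c)$ whose ramps have length $c$ has modulus $\omega$. So does any sum of such trapezoids with nonoverlapping supports.

**Example 1.** This example shows that the Dini condition is sharp. Let $\omega$ be a modulus with $\int_0^1\omega(r)r^{-1}dr=\infty$, and consider
$$A=\{|x_1|\le x_2\}\subset\mathbb R^2,\qquad f=(u,1),\qquad U=[-10,10],\qquad L=\ell(t)u .$$
For each $a=5^{-j}$, $j\ge1$, let $\ell$ rise linearly from $0$ to $\omega(a)$ on $[a,2a]$, stay constant on $[2a,3a]$, and return linearly to $0$ on $[3a,4a]$. Set $\ell=0$ elsewhere. Then $\ell$ has modulus $\omega$ and infinite variation. Condition (S) holds with $w=(0,1)$, and $V(t,\cdot)=0$ for $t\ge1$. So Theorem 4.1 applies.

Define $\varphi(t)=t$ on each $[a,2a]$ and on $[1,\infty)$, and $\varphi(t)=-t$ on each $[3a,4a]$. Interpolate linearly in between, and set $\varphi(0)=0$. Then $|\varphi(t)|\le t$ and $|\varphi'|\le9$.

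A feasible pair starting from the origin at time $0$ has $|x_1(t)|\le t$. Hence, for $0<s<1$,
$$\int_s^1\ell(u-\varphi')=\ell(s)(\varphi(s)-x_1(s))+\int_s^1\ell'(\varphi-x_1)\ge-2s\,\omega(1).$$
Letting $s\downarrow0$ shows that $\bar x(t)=(\varphi(t),t)$ is optimal.

Take any multipliers satisfying (i), (ii) and (iv). Since $G$ does not depend on $x$, we have $p'=0$. Since $|\bar u|<10$, we have $q_1=\ell$. Finally $\nu_2\le-|\nu_1|$, so
$$q_2(t)-q_2(1)\ge\operatorname{Var}(\ell;[t,1])\longrightarrow\infty\qquad\text{as }t\downarrow0 .$$
Thus every normal costate is unbounded and (17) fails. By Theorem 4.1, $V(0,\cdot)$ is not Lipschitz near the origin.

**Example 2.** This example shows that the term $\kappa(x_*)$ cannot be dropped from (S), even for interior initial states and Hölder continuous data. Let $\omega$ be any modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. Choose $c_j>0$ with
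$$c_{j+1}\le c_j/2,\qquad\omega(c_j)\le1,\qquad\sum_jc_j/\omega(c_j)<1/32,$$
and put $N_j=\lceil1/\omega(c_j)\rceil$. The interval $[1/2,1]$ then has room for nonoverlapping cells, $N_j$ of them of length $8c_j$ for each $j$.

On a cell $[a,a+8c]$, define three functions:

- $g$ consists of two consecutive tents, each with base $4c$ and slopes $\pm1$;
- $\varphi=g$ on the first tent and $\varphi=-g$ on the second;
- $\ell$ rises linearly from $0$ to $\omega(c)$ on $[a+c,a+2c]$, is constant up to $a+5c$, returns linearly to $0$ on $[a+5c,a+6c]$, and vanishes on the rest of the cell.

Outside the cells set $\varphi=\ell=0$ and $g(r)=\max\{1/2-r,0\}$. Then $g$ is $1$-Lipschitz. The function $\ell$ has modulus $\omega$, and its variation is $2\sum_jN_j\omega(c_j)=\infty$.

Let $\chi\ge0$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Consider
$$A=\{|x_1|\le x_2+g(x_3)\}\subset\mathbb R^3,\qquad f=(u_1,u_2,1-u_2),\qquad U=[-2,2]\times[0,1],$$
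$$L=\ell(t)u_1+96\chi(t)u_2,\qquad t_0=0,\qquad x_0=0\in\operatorname{int}A .$$
The set $A$ is the epigraph, in the direction of $x_2$, of a $\sqrt2$-Lipschitz function. So Soner's condition holds with $w=(0,1,0)$. The Lagrangian has modulus $C\omega$ in time, and $V(t,\cdot)=0$ for $t\ge2$.

We claim that $\bar x(t)=(\varphi(t),0,t)$ is optimal. For a feasible pair put $s=\int_0^1u_2$. On $[0,1]$ we have $0\le x_2\le s$ and $x_3=t-x_2$.

On a cell with $c\ge s$, we have $g(t-x_2(t))=g(t)-x_2(t)$ wherever $\ell'(t)\ne0$. At these times $|x_1|\le g$, and so
$$\int\ell(u_1-\varphi')=\int\ell'(\varphi-x_1)\ge0$$
over the cell. A cell with $c<s$ contributes at least $-24c\,\omega(c)$. The cost of the pair minus that of $\bar x$ is therefore at least
$$96s-24\sum_{c_j<s}N_j\omega(c_j)c_j\ge96s-48\sum_{c_j<s}c_j\ge0,$$
which proves the claim.

Since $|\bar u_1|\le1<2$, condition (iv) forces $q_1=\ell$ a.e. This is impossible for a function of locally bounded variation on $(0,\infty)$. Hence $\bar x$ has no normal multipliers.

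## Appendix

*Proof of Lemma 2.1.* Let $\psi(r)=\operatorname{dist}(y+rv,A)$ for $r\in[0,1]$. Suppose that $\psi(r)>0$, and let $a$ be a nearest point of $A$ to $y+rv$. Then $|a-y|\le2|v|$, and $\mathbf n=(y+rv-a)/\psi(r)$ is a unit vector in $N_A(a)$. The upper right derivative of $\psi$ at $r$ is at most $\langle\mathbf n,v\rangle\le0$. Since $\psi$ is Lipschitz and $\psi(0)=0$, it vanishes identically.

For the second assertion, apply the first to all vectors near $v$. □

*Proof of Lemma 3.2.* Select a measurable $g(r)\in\operatorname{co}G(r,y(r))$ with $|g-Y'|\le e$. Divide $(s,t]$ into countably many intervals $I$, accumulating only at $s$, with $4M|I|\le\varepsilon\operatorname{dist}(s,I)$. By Aumann's convexity theorem and measurable selection, there is a control $u$ such that
$$\int_I(f,L)(r,y(r),u(r))\,dr=\int_Ig\qquad\text{for every }I.$$
Hence
$$\Big|\int_s^r\big[(f,L)(\cdot,y,u)-g\big]\Big|\le\varepsilon(r-s)/2\qquad\forall r\in[s,t].$$
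The trajectory generated by $u$ from $y(s)$ stays in $(R+2)\mathbb B$ and satisfies
$$|X(r)-Y(r)|\le\frac\varepsilon2(r-s)+\int_s^re+\int_s^rk\,|X-Y| .$$
Gronwall's lemma concludes the proof, since $\exp(1/2)<2$. □
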